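# The Cop-Win Threshold of Random Geometric Graphs: Orthogonal Adversaries and Pinned Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one cop can catch a robber on the graph formed by $n$ random points of $[0,1]^d$, joined when their distance is at most $r$. The cop is known to win once $nr^{3d-1}\ge C\log n$. To our knowledge, the robber was known to win only within logarithmic factors of the connectivity threshold, which is polynomially smaller. We determine the exponent in every dimension $d\ge2$: the transition occurs at $r=n^{-1/(3d-1)+o(1)}$. For $d\ge3$ the robber wins whenever $nr^{3d-1}\le c\log n$, which is optimal up to the constant. In the plane he wins whenever $nr^5\le(\log n)^{-C}$, which is optimal up to the power of the logarithm. The starting point is the orthogonal adversary from the minimax analysis of online linear optimization.

## 1 Introduction

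In the game of Cops and Robbers, a cop and then a robber choose vertices of a graph. They take turns moving along an edge or staying in place, and the graph is *cop-win* if the cop can force a meeting. On a geometric graph this is a discretization of the lion and man game. In the turn-based game on a ball, the lion wins by staying on the segment between the center and the man (Sgall, 2001; Beveridge and Cai, 2015). How densely must the arena be sampled for a single pursuer to keep winning?

Beveridge, Dudek, Frieze, and Müller (2012) studied this question for $n$ uniform points in the unit square with connection radius $r$. They proved that the cop wins for $r\ge C(\log n/n)^{1/5}$ and loses for $r\le cn^{-1/2}\log n$. Alon and Prałat (2014) proved that in dimension $d$ he wins for $r\ge C(\log n/n)^{1/(3d-1)}$. These results leave a polynomial gap, and we know of no later work that narrows it. We show that *the exponent $1/(3d-1)$ is correct in every dimension*. Table 1 lists the bounds.

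Our approach comes from McMahan and Orabona (2014). They solve a one-round game in which a player chooses a linear functional and an adversary takes a bounded step under a radial potential. The player's optimal choice is parallel to the current position, and for a large class of potentials the adversary's optimal reply is orthogonal to it. Orthogonal steps also drive Besicovitch's escape from the lion in continuous time (see Bollobás, Leader, and Walters, 2009). We use the further feature that the adversary can exploit any transverse component of the player's choice. A cop confined to sampled points cannot make that component vanish.

In Section 4 we show that the cop must therefore find a vertex in a thin needle around the robber. When $d\ge3$, the robber has a whole sphere of orthogonal replies, and he can always pick a vertex whose needle is empty. Section 5.1 turns this into a bound that is tight up to a constant. In the plane there are only two orthogonal directions, and one round offers too few choices. There we replace single steps by long geodesics and obtain, in Section 5.2, a bound that is tight up to a power of $\log n$. We do not determine that power.

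The results also have a topological meaning. A graph is cop-win exactly when its clique complex is strongly collapsible in the sense of Barmak and Minian (2012). The random Vietoris–Rips complex is contractible as soon as $r\ge C(\log n/n)^{1/d}$ (Müller and Stehlík, 2023). Hence it is contractible but not strongly collapsible over a polynomially wide range of radii.

| Dimension | Winner | Range of $r$ | Source |
|---|---|---|---|
| $d=2$ | Cop | $r\ge C(\log n/n)^{1/5}$ | Beveridge et al. (2012) |
| $d\ge2$ | Cop | $r\ge C(\log n/n)^{1/(3d-1)}$ | Alon and Prałat (2014) |
| $d\ge2$ | Robber | $r\le c(\log n/n)^{1/d}$ | Disconnectedness, Penrose (2003) |
| $d=2$ | Robber | $r\le cn^{-1/2}\log n$ | Beveridge et al. (2012) |
| $d\ge3$ | Robber | $r\le c(\log n/n)^{1/(3d-1)}$ | Theorem 7 |
| $d=2$ | Robber | $r\le n^{-1/5}(\log n)^{-C}$ | Theorem 9 |

*Table 1: The winner of the one-cop game, with probability tending to one.*

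## 2 Notation and Problem Formulation

Fix $d\ge2$. The graph $G_d(n,r)$ has $n$ independent uniform points of $[0,1]^d$ as vertices, with an edge between points at Euclidean distance at most $r$. We write $N[v]$ for the closed neighborhood of $v$, and a.a.s. for "with probability tending to one". The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. The bound we want to match is the following.

**Theorem 1** (Beveridge et al., 2012, for $d=2$; Alon and Prałat, 2014). *There is a constant $C$ such that $G_d(n,r)$ is a.a.s. cop-win whenever $nr^{3d-1}\ge C\log n$.*

**The Poisson view.** Center the cube at the origin and rescale it so that the connection radius is $1$. The density of points becomes $\lambda=nr^d$. If $\lambda$ is bounded, the graph is a.a.s. disconnected (Penrose, 2003) and the robber wins. Passing to subsequences, we may therefore assume $\lambda\to\infty$. All estimates below are for large $\lambda$.

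Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, with points joined at distance at most $1$. Call a radius $\rho=\rho(\lambda)$ *sufficient* if the following has probability tending to one: no finite point set that agrees with $\Pi$ in the ball $B(0,\rho)$ has a cop-win graph.

**Lemma 2.** *If $\rho$ is sufficient, $\lambda\to\infty$, and $r\rho\le1/4$, then $G_d(n,r)$ is a.a.s. not cop-win.*

*Proof.* The ball lies in the rescaled cube and occupies a fraction $p\le1/2$ of it. In both models, the points in the ball are independent and uniform given their number. Moreover,

$$
\frac{\Pr(\mathrm{Bin}(n,p)=j)}{\Pr(\mathrm{Po}(np)=j)}=\frac{\Pr(\mathrm{Po}(n(1-p))=n-j)}{\Pr(\mathrm{Po}(n)=n)}\le C
$$

by Stirling's formula. So an event in the ball with Poisson probability $o(1)$ has probability $o(1)$ in the original model. ∎

Put $L=\log\lambda$. An event is *negligible* if its probability is at most $e^{-cL^2}$. A union of $\lambda^{O(1)}$ negligible events is negligible. We take union bounds over vertices using the Mecke formula (Last and Penrose, 2017). It says that the expected number of $j$-tuples of distinct points of $\Pi$ with a property is $\lambda^j$ times the integral, over fixed tuples, of the probability of that property after the tuple is added to $\Pi$.

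We also use one elementary estimate repeatedly. Suppose $\lambda|Q|=a\le1$, and each $u\in Q$ is assigned a set $U(u)$ with $\lambda|U(u)|\le b$. Then

$$
\Pr\big(Q\text{ contains exactly one vertex }u,\text{ and }U(u)\text{ contains no other}\big)\ge ae^{-1-b}. \tag{1}
$$

## 3 Dismantling and Pinned Vertices

This section recalls the standard description of cop-win graphs and extracts the obstruction we need.

A vertex $v$ is *dominated* by $w\ne v$ if $N[v]\subseteq N[w]$. By Nowakowski and Winkler (1983) and Quilliot (1978), a finite graph $G$ is cop-win if and only if it has a *dismantling order*. This is an ordering $v_1,\dots,v_n$ in which each $v_i$ with $i<n$ is dominated in the induced subgraph $G_i=G[v_i,\dots,v_n]$. A dominated vertex inside a path can be replaced by its dominator. Thus distances in $G_i$ agree with distances in $G$.

For vertices $a,b\ne v$ in the component of $v$, we say that $v$ is *pinned by $a$ and $b$* if the following holds. Whenever $y$ is the first step of a shortest path from $v$ to $a$, and $y'$ is the first step of a shortest path from $v$ to $b$, we have $N[y]\cap N[y']=\{v\}$.

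**Lemma 3.** *A finite graph is not cop-win if it has a set $S$ of at least two vertices such that each $v\in S$ satisfies one of the following:*

1. *no neighbor $w$ of $v$ has $N[v]\cap S\subseteq N[w]$;*
2. *$v$ is pinned by two vertices of $S$.*

*Proof.* Let $v=v_i$ be the first vertex of $S$ in a dismantling order. Then $i<n$ and $S\subseteq G_i$, and some $w$ dominates $v$ in $G_i$. This rules out the first alternative.

If $v$ is pinned by $a,b\in S$, then $G_i$ contains shortest paths of $G$ from $v$ to both of them. The first steps $y,y'$ of these paths lie in $N[w]$. Hence $w\in N[y]\cap N[y']$, a contradiction. ∎

## 4 One-Round and Many-Round Analysis

### 4.1 The case of the orthogonal adversary

McMahan and Orabona (2014, Section 4.1) consider

$$
\min_w\max_{\|g\|\le1}\ \langle w,g\rangle+h(\|\theta-g\|)
$$

in dimension at least two, for even convex $h$ with $h''(x)\le h'(x)/x$. The optimal $w$ is parallel to $\theta$, every unit $g$ orthogonal to $\theta$ is an optimal reply, and the value is $h(\sqrt{\|\theta\|^2+1})$.

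Our round has the same two ingredients. Put the robber at $\theta$ and the cop at $\theta+w$. A unit step $g$ is safe exactly when the linear inequality $\langle w,g\rangle<\|w\|^2/2$ holds. The robber also wants to keep the radial quantity $\|\theta+g\|$ below some $R\ge10$. An orthogonal step adds $1$ to the squared norm, and an inward tilt of size $\kappa=1/R$ cancels that increase. We show that the robber can afford this tilt unless $w$ is short and almost parallel to $\theta$.

Let $\nu=-\theta/\|\theta\|$, or any unit vector if $\theta=0$. Write $w=y\nu+w_\perp$ with $w_\perp\perp\nu$. Define the *needle*

$$
\mathcal N(\theta)=\{\theta+w:\ |y|\le5\kappa,\ \|w_\perp\|\le5\kappa^2\}
$$

and, for a unit vector $\omega\perp\nu$, the *escape set*

$$
E(\theta,\omega)=\{\theta+g:\ 1-\kappa^2\le\|g\|^2\le1,\ \ \kappa\le\langle g,\nu\rangle\le2\kappa,\ \ \langle g,\omega\rangle\ge\tfrac12\}.
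$$

**Lemma 4.** *Let $\|\theta\|\le R$ and $\theta+w\notin\mathcal N(\theta)$. Choose $\omega$ so that $w_\perp=-\|w_\perp\|\omega$. Then every point of $E(\theta,\omega)$ lies in $B(0,R)$ and is at distance greater than $1$ from $\theta+w$.*

*Proof.* Put $t=\langle g,\nu\rangle$. We have $\|\theta+g\|^2\le\|\theta\|^2-2\kappa\|\theta\|+1$. The right side is convex in $\|\theta\|$ and is at most $R^2$ at both ends of $[0,R]$. Next,

$$
\|g-w\|^2\ge1-\kappa^2-2ty+y^2+\|w_\perp\|\ge1-5\kappa^2+(y-t)^2+\|w_\perp\|.
$$

Outside the needle, one of the last two terms exceeds $5\kappa^2$. ∎

The needle has volume $\gamma_dR^{1-2d}$ for a constant $\gamma_d$, while the escape set has volume of order $R^{-3}$. Their ratio is of order $R^{2d-4}$, which is large only for $d\ge3$.

### 4.2 The planar case, and long geodesics

For $d=2$ we set

$$
\epsilon=\lambda^{-1/3},\qquad T=\lceil L^{200}\rceil,\qquad \sigma=T^{0.51}.
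$$

Note that $\epsilon T^j\to0$ for every fixed $j$. A *frame* $(o;e,f)$ consists of a point and an orthonormal basis. For an integer $t$ we write

$$
[t;x,z]=o+(t+\epsilon^2x)\,e+\epsilon z\,f .
$$

*Layer* $t$ is the set of these points with $|x|,|z|\le T^3$. The layers are disjoint, and in each of them $\Pi$ has intensity $1$ in the coordinates $(x,z)$. Areas in the plane will be measured in these coordinates.

If $[t;x,z]$ and $[t+1;x',z']$ are within distance $1$, then

$$
x'\le x-\psi(z'-z),\qquad\text{where}\quad \psi(z)=\frac{1-\sqrt{1-\epsilon^2z^2}}{\epsilon^2}\ge\frac{z^2}2. \tag{2}
$$

The converse holds for points of consecutive layers. The function $\psi$ is even and convex. For $|z|\le2T^3$ it satisfies $\psi(z)=z^2/2+o(1)$ and $\psi''\le2$.

For a unit vector $e$ and $0<\alpha=O(1)$, define

$$
\begin{aligned}
\mathrm{Cap}(u,e,\alpha)&=\{y:\ \|y-u\|\le1,\ \langle y-u,e\rangle\ge1-\alpha\epsilon^2\},\\
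\mathrm{Box}(u,e,\alpha)&=\{w:\ |\langle w-u,e\rangle|\le\alpha\epsilon^2,\ |\langle w-u,e^\perp\rangle|\le4\sqrt\alpha\,\epsilon\}.
\end{aligned}
$$

Both have area of order $\alpha^{3/2}$.

**Lemma 5.** *If $y\in\mathrm{Cap}(u,e,\alpha)$ and $y'\in\mathrm{Cap}(u,-e,\alpha)$, then every point $w$ within distance $1$ of both lies in $\mathrm{Box}(u,e,\alpha)$.*

*Proof.* Projecting on $e$ gives $|\langle w-u,e\rangle|\le\alpha\epsilon^2$. Hence $\langle y-w,e\rangle\ge1-2\alpha\epsilon^2$. The transverse components of $y-w$ and $y-u$ are therefore at most $2\sqrt\alpha\,\epsilon$ and $\sqrt{2\alpha}\,\epsilon$. ∎

We want a distant vertex that forces the first step of every shortest path into a cap. Fix a frame, regard $o$ as a vertex, and let $k,M$ be constants. Let $\mathcal B$ be the event that some vertex $q=[T;x,z]$, with $-3T<x\le0$ and $|z|\le3T$, has these two properties:

- The graph distance from $o$ to $q$ is $T$, and every shortest path starts with a step into $\mathrm{Cap}(o,e,k^2/2)$.
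- No other vertex of layer $T$ is within $M$ of $q$ in both coordinates.

No walk with fewer than $T$ edges reaches such a $q$. If a walk with $T$ edges does, write its vertices as $[t;x_t,z_t]$. By (2) and Cauchy–Schwarz,

$$
-3T<x_t\le0,\qquad \sum_t(z_t-z_{t-1})^2<6T,\qquad |z_t|<3T. \tag{3}
$$

So $\mathcal B$ is determined by the points of $\Pi$ in

$$
\Omega=\{[t;x,z]:\ 1\le t\le T,\ |x|\le7T,\ |z|\le5T\}.
$$

The next lemma is the main tool for the plane. It says that $\mathcal B$ has probability at least of order $1/\sigma$, and that it can be certified from a thin part of $\Omega$. Its proof is in the Appendix.

**Lemma 6.** *There is an absolute constant $k\ge1$ with the following property. For every constant $M$ there are $6\sqrt T$-Lipschitz functions $m_1,\dots,m_T:[-5T,5T]\to[-6T,0]$, independent of the frame, and an event $\mathcal E$ determined by the points of $\Pi$ in*

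$$
\Sigma=\{[t;x,z]\in\Omega:\ |x-m_t(z)|\le4\sigma\},
$$

*such that $\Pr(\mathcal E)\ge c_M/\sigma$ and $\mathcal E\setminus\mathcal B$ is negligible.*

## 5 Tight Bounds for the Cop-Win Threshold

### 5.1 Dimension at least three

Let $d\ge3$, and define $R$ by

$$
\lambda\gamma_dR^{1-2d}=\tfrac12\log R. \tag{4}
$$

In this subsection, call a vertex $u$ *clear* if $\mathcal N(u)$ contains no other vertex. We first show that a fixed escape set $E(\theta,\omega)$ contains a clear vertex outside a negligible event.

The unit sphere of $\nu^\perp$ has dimension $d-2\ge1$. It therefore contains at least $cR$ points $\zeta_i$ with $\langle\zeta_i,\omega\rangle\ge0.9$ and with mutual distances at least $30\kappa$. Consider the part of $E(\theta,\omega)$ where the direction of $g_\perp$ is within $\kappa$ of $\zeta_i$. It lies within $4\kappa$ of $\theta+\zeta_i$, and its volume is at least $c\kappa^{d+1}\ge1/\lambda$. Choose a subset $Q_i$ of volume $1/\lambda$.

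By (1) and (4), $Q_i$ contains a clear vertex with probability at least $cR^{-1/2}$. These events depend on the disjoint balls $B(\theta+\zeta_i,10\kappa)$. They all fail with probability at most $e^{-c\sqrt R}$, which is negligible. The same bound holds after two fixed points are added to $\Pi$, since those points meet at most two of the balls.

Let $S$ be the set of clear vertices in $B(0,R)$. Apply the preceding estimate and the Mecke formula to every vertex $\theta\in B(0,R)$ and every neighbor $\theta+w$, with $\omega$ chosen as in Lemma 4. Outside a negligible event, all the resulting escape sets contain a clear vertex. By Lemma 4, every vertex of $S$ then satisfies the first alternative of Lemma 3. The same estimate for the disjoint sets $E(0,\pm\omega)$ gives $|S|\ge2$.

These properties involve only points of $B(0,2R)$, so $2R$ is sufficient. If $nr^{3d-1}\le c\log n$, then $\log(1/(8r))\ge(\log n)/(3d)$ for large $n$. For small enough $c$, equation (4) then gives $R\le1/(8r)$. Lemma 2 yields the following.

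**Theorem 7.** *For every $d\ge3$ there is $c>0$ such that $G_d(n,r)$ is a.a.s. not cop-win whenever $nr^{3d-1}\le c\log n$. Together with Theorem 1, this places the transition at $r=\Theta\big((\log n/n)^{1/(3d-1)}\big)$.*

### 5.2 The plane

Keep the notation of Section 4.2, take $k$ from Lemma 6, and set

$$
R=T^2/\epsilon,\qquad K=(k+12)^2,\qquad \eta=L^{-2},\qquad \mathcal A=\{u:\ R\le\|u\|\le3R\}.
$$

Let $\tau(u)$ be a unit vector orthogonal to $u$. Now call a vertex $u$ *clear* if $\mathrm{Box}(u,\tau(u),K)$ contains no other vertex.

We will show that, outside a negligible event, every clear $v\in\mathcal A$ admits vertices $b,b'$ and clear vertices $a,a',q^-,q^+\in\mathcal A$ such that

$$
v\text{ is pinned by }a,b;\qquad b\text{ is pinned by }a',b';\qquad b'\text{ is pinned by }q^-,q^+. \tag{5}
$$

The first two relations will use single edges, and they supply many choices of $b'$. The third will use Lemma 6.

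**The frame.** By the Mecke formula, it suffices to treat a fixed $v\in\mathcal A$ added to $\Pi$. Use the frame $(v;e,f)$ with $e=\tau(v)$. Take $f=v/\|v\|$ if $\|v\|\ge2R$, and $f=-v/\|v\|$ otherwise. Only layers with $|t|\le T+2$ will occur. In these layers,

$$
z\le-T/2\quad\Longrightarrow\quad[t;x,z]\in\mathcal A. \tag{6}
$$

Indeed, in the first case the norm is at least $\|v\|-1$. Its square is at most $(\|v\|-\epsilon T/2)^2+4T^2\le\|v\|^2$, since $R\epsilon=T^2$. In the second case the norm lies between $\|v\|$ and $\|v\|+3T$.

For $u$ in these layers, the line of $\tau(u)$ makes an angle $O(T/R)=o(\epsilon)$ with $e$. Hence

$$
\mathrm{Box}(u,e,K/2)\subseteq\mathrm{Box}(u,\tau(u),K)\subseteq\mathrm{Box}(u,e,2K). \tag{7}
$$

Put $e_s=e\cos(\epsilon s)+f\sin(\epsilon s)$. If $u=[t;x,z]$ and $T\le s\le6T$, every point of $\mathrm{Cap}(u,\pm e_s,\eta)$ has the form

$$
[\,t\pm1;\ x\mp s^2/2+o(T),\ z\pm s+o(1)\,]. \tag{8}
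$$

Over such a cap, the coordinate function $x+sz$ varies by at most $2\eta$.

Call $s$ *open at $u$* if two conditions hold. First, $\mathrm{Box}(u,e_s,\eta)$ contains no vertex other than $u$. Second, each of the caps $\mathrm{Cap}(u,\pm e_s,\eta)$ contains exactly one vertex, and that vertex is clear. By Lemma 5, those two vertices then pin $u$. The following is proved in the Appendix.

**Lemma 8.** *Let $J\in\{T,3T\}$. Let $u=[t;x,z]$, with $t\in\{0,1\}$ and $|x|,|z|\le3T^2$, be a fixed point added to $\Pi$. The event that $u$ is clear and fewer than $c\eta^3T$ integers in $[J,2J]$ are open at $u$ is negligible.*

**Producing candidates.** Apply Lemma 8 at $v$ with $J=T$. Each open $s$ gives clear vertices $a$ in layer $-1$ and $b$ in layer $1$. By the Mecke formula, the lemma also applies with $J=3T$ at every vertex of the forward caps of $v$. The added point $v$ does not interfere, because the new backward caps have $z\le-T+o(1)$. Each $s'$ open at $b$ gives clear vertices $a'$ in layer $0$ and $b'$ in layer $2$.

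Call the vertices $b'$ obtained in this way *candidates*. Outside a negligible event, a clear $v$ has at least $c\eta^6T^2$ such pairs $(s,s')$. By (6) and (8), $a$ and $a'$ lie in $\mathcal A$. Also,

$$
z(b')=s+s'+o(1),\qquad x(b')=-\tfrac12(s^2+s'^2)+o(T)\le-5T^2+o(T). \tag{9}
$$

**Separating the candidates.** Condition on layer $1$. Consider all caps $\mathrm{Cap}(b,e_{s'},\eta)$ in which $b$ is the only vertex of $\mathrm{Cap}(v,e_s,\eta)$, for integers $s\in[T,2T]$ and $s'\in[3T,6T]$. Every point of such a cap satisfies (9). For distinct pairs with the same sum $s+s'$, the values of $(s^2+s'^2)/2$ differ by at least $T$. So the caps are disjoint, and distinct pairs give distinct candidates.

Divide layer $2$ into cells of length $T^{4/5}$ in $x$ and $T^{1/5}$ in $z$. A cell meets at most one cap for each value of $s+s'$, and so at most $2T^{1/5}$ caps in all. Each intersection has area at most $2\eta T^{4/5}/s'\le\eta T^{-1/5}$. The caps therefore cover area at most $1$ in each cell. By the Poisson tail bound, outside a negligible event no cell contains more than $L^2$ candidates.

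The candidates occupy $O(T^{4/5})$ rows of cells, so some row contains at least $c\eta^6T^{6/5}$ of them. In that row, keep either the even or the odd cells, and choose one candidate from each occupied cell. This gives

$$
m\ge cT^{6/5}L^{-14}
$$

candidates whose pairwise differences satisfy

$$
|\Delta x|\ge T^{4/5},\qquad|\Delta z|\le T^{1/5}. \tag{10}
$$

**Pinning one candidate.** Let $Z$ be the part of the layers $t\ne2$ where $x\le-4T^2$. By (8), every cap and box used to define the candidates lies either in layer $2$ or in the region $x\ge-3T^2$. The candidates, and whether $v$ is clear, are therefore determined by $\Pi\setminus Z$. Condition on $\Pi\setminus Z$ and fix a family satisfying (10). The process in $Z$ is still Poisson.

At each chosen $b'$, apply Lemma 6 twice: in a frame with first vector $e_{-12}$, and in a frame with first vector $-e_{12}$. Both directions point slightly toward negative $z$. In the frame of $v$, the two regions $\Omega$ lie in layers $t\ge3$ and $t\le1$ respectively, with coordinates within $O(T)$ of those of $b'$. By (9), they are contained in $Z$.

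The $2m$ sets $\Sigma$ are pairwise disjoint. For opposite directions, the layers differ. For equal directions, the sets are translates by a vector whose coordinates in the tilted frame are $\pm\Delta x+O(T^{1/5})$ and $O(T^{1/5})$. Since the $m_t$ are $6\sqrt T$-Lipschitz, an intersection would force

$$
|\Delta x|\le8\sigma+O(T^{1/2+1/5})=o(T^{4/5}),
$$

contrary to (10).

The $2m$ events $\mathcal E$ are thus independent. The probability that no candidate has both of its events is at most

$$
\exp(-cm/\sigma^2)\le\exp(-cT^{0.18}L^{-14}),
$$

which is negligible. Outside a further negligible event, some $b'$ has both events $\mathcal B$. Let $q^\pm$ be the vertices they provide. In the frame of $v$,

$$
z(q^\pm)\le8T-12T+3T+o(T)\le-T/2,
$$

so $q^\pm\in\mathcal A$ by (6). By (7), both are clear if the constant $M$ is large enough.

A point $y\in\mathrm{Cap}(b',e_{-12},k^2/2)$ satisfies

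$$
\langle y-b',e\rangle\ge(1-k^2\epsilon^2/2)(1-72\epsilon^2)-12k\epsilon^2\ge1-K\epsilon^2/2.
$$

The same computation applies in the other direction. Thus all first steps from $b'$ toward $q^\pm$ lie in $\mathrm{Cap}(b',\pm e,K/2)$. Since $b'$ is clear, Lemma 5 and (7) show that $q^-$ and $q^+$ pin $b'$. This proves (5).

**Completing the argument.** By (1), applied to $cR$ well-separated regions, $\mathcal A$ contains a clear vertex outside a negligible event. Let $S$ consist of all clear $v\in\mathcal A$ together with their vertices $b$ and $b'$. By (5), every member of $S$ is pinned by two others.

All the paths involved have at most $T$ edges, so these relations depend only on points of $B(0,4R)$. By Lemma 3, the radius $4R$ is sufficient. Finally, $rR=T^2(nr^5)^{1/3}$, which tends to zero if $nr^5\le(\log n)^{-1201}$. Lemma 2 gives our planar bound, in which we have not optimized the constant.

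**Theorem 9.** *There is an absolute constant $C$ such that $G_2(n,r)$ is a.a.s. not cop-win whenever $nr^5\le(\log n)^{-C}$. Together with Theorem 1, this places the transition at $r=n^{-1/5}$, up to a power of $\log n$.*

## A Proofs

### A.1 Proof of Lemma 6

We compare how far walks from $o$ can travel with how far they can travel if their first step misses the cap. The first group has a positive expected lead at time $T$, and concentration bounds the lead by $O(\sigma)$. So the lead is positive with probability at least $c/\sigma$. The concentration step follows the martingale method for first-passage percolation (Kesten, 1993).

**Fronts.** Let $\mathbb T$ be the circle of length $10T$, identified with $[-5T,5T)$. On it define $\bar\psi=\min\{\psi,4T\}$. This function is $6\sqrt T$-Lipschitz. After lifting it to $\mathbb R$, the function $z^2-\bar\psi(z)$ is convex.

Take independent unit-rate Poisson processes $\Pi_1,\Pi_2,\dots$ on $\mathbb R\times\mathbb T$. For $t\le T$, let $\Pi_t$ agree with layer $t$ of $\Pi$ where $|x|\le T^3$. Given a continuous $h_1:\mathbb T\to\mathbb R$, define

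$$
h_{t+1}(z)=\max\{x-\bar\psi(z-y):\ (x,y)\in\Pi_t,\ x\le h_t(y)\},\qquad F_t=\max_zh_t(z).
$$

The sequence $F_t$ is nonincreasing. The evolution is monotone in the initial function. By translation invariance, adding a constant to the initial function adds that constant to all later fronts *in distribution*.

For an integer $k$ to be chosen, we run the evolution on the same points from two initial functions:

$$
h_1^+(z)=-\bar\psi(z),\qquad h_1^-(z)=\max_{|y|\le k}\big(-k^2/2-\bar\psi(z-y)\big).
$$

They differ by $O(\sqrt T)\le\sigma$ everywhere. Therefore

$$
|\mathbb Eh_t^+(z)-\mathbb Eh_t^-(z)|\le\sigma,\qquad|\mathbb EF_t^+-\mathbb EF_t^-|\le\sigma. \tag{11}
$$

Every $h_t^\pm$ is a maximum of translates of $-\bar\psi$. It is thus $6\sqrt T$-Lipschitz, is at least $F_t^\pm-4T$ everywhere, and is at least $F_t^\pm-1/4$ on some interval of length $1$. Taking the highest Poisson point below that level on that interval shows $\mathbb EF^\pm_{t+1}\ge\mathbb EF^\pm_t-2$. Hence $\mathbb EF_T^+\ge-2T$, and $m_t=\mathbb Eh_t^+$ has the stated range and Lipschitz constant.

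**Concentration.** For either front, put

$$
\hat h_t(z)=\max_y\big(h_t(y)-\bar\psi(z-y)\big),\qquad D_t=\max_z\big(\hat h_t(z)-h_{t+1}(z)\big),
$$

so that $\hat h_t-D_t\le h_{t+1}\le\hat h_t$.

Fix $z$ and let $y^*$ maximize $\varphi(y)=h_t(y)-\bar\psi(z-y)$. Since $\varphi(y)+2y^2$ is convex, $\varphi(y)\ge\varphi(y^*)-1$ for $|y-y^*|\le1/2$. The region

$$
\{(x,y):\ |y-y^*|\le\tfrac12,\ h_t(y)-u\le x\le h_t(y)\}
$$

has area $u$. Any point of $\Pi_t$ in it gives $h_{t+1}(z)\ge\hat h_t(z)-1-u$. A union bound over a grid of spacing at most $1/(6\sqrt T)$ yields

$$
\Pr(D_t>u+2\mid\Pi_1,\dots,\Pi_{t-1})\le T^2e^{-u}. \tag{12}
$$

Let $X$ be either $h_t(z)$ or $F_t$, with $t\le T$. For $s\le t$ we can write $\mathbb E[X\mid\Pi_1,\dots,\Pi_{s-1}]=V_s(h_s)$. The conditional value $V_s$ is monotone and commutes with adding constants. So $V_{s+1}(h_{s+1})$ lies between $V_{s+1}(\hat h_s)-D_s$ and $V_{s+1}(\hat h_s)$.

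The increments $\xi_s$ of the Doob martingale of $X$ therefore satisfy $|\xi_s|\le D_s+\mathbb E[D_s\mid\text{past}]$. By (12), $\mathbb E[e^{|\xi_s|/(C\log T)}\mid\text{past}]\le2$. This gives $\operatorname{Var}X\le CT\log^2T$, and Bernstein's inequality for martingales gives

$$
\Pr(|X-\mathbb EX|>\sigma/2)\le2\exp\!\Big(-\frac{c\sigma^2}{T\log^2T}\Big).
$$

This probability is negligible, because $\sigma^2/T\ge L^4$.

Let $\mathcal G$ be the event that both fronts satisfy

$$
D_t\le\sigma\ \ (t<T),\qquad \max_z|h_t(z)-\mathbb Eh_t(z)|\le\sigma\ \ (t\le T),\qquad|F_T-\mathbb EF_T|\le\sigma.
$$

Using the grid once more, we see that the complement of $\mathcal G$ is negligible.

**The expected lead.** For each integer $i\in[-k-1,k]$, construct a two-step path from the origin. First take the point $(x_i,y_i)\in\Pi_1$ with $y_i\in[i/2,i/2+1]$ that is vertically nearest to $h_1^+$ from below. Then take the point $(x_i',y_i')\in\Pi_2$ with $y_i'\in[i,i+1]$ that is vertically nearest to $x_i-\bar\psi(\cdot-y_i)$ from below. Each vertical gap is exponential with mean $1$.

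Let $Y$ be the sum of all these gaps plus $1+2\psi(k/2+2)$. Then $x_i'\ge1-Y$ for every $i$, and $\mathbb EY=k^2/4+O(k)$.

Every $z$ with $|z|\le k+1$ is within $1$ of some $y_i'$. Every other $z$ is at least as close to some $y_i'$ as it is to $[-k,k]$. Consequently,

$$
h_3^+\ge h_1^-+k^2/2-Y.
$$

Run the next $T-1$ layers, which are independent of $Y$. For a sufficiently large absolute constant $k$,

$$
\mathbb EF_T^+\ge\mathbb EF_{T+2}^+\ge\mathbb EF_T^-+k^2/2-\mathbb EY\ge\mathbb EF_T^-+3.
$$

Put $\Gamma=F_T^+-F_T^-$. By (11), $\Gamma\le3\sigma$ on $\mathcal G$. The variance bound and Cauchy–Schwarz give $\mathbb E[|\Gamma|;\mathcal G^c]=o(1)$. Hence

$$
3\le\mathbb E\Gamma\le2+3\sigma\Pr(\Gamma\ge2)+o(1),
$$

and so $\Pr(\Gamma\ge2)\ge1/(4\sigma)$.

**The endpoint.** Let $\mathcal E_0$ be the event that some $(x,z)\in\Pi_T$ satisfies

$$
\max\{F_T^-,\ F_T^+-2,\ -3T\}<x\le h_T^+(z) \tag{13}
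$$

and has no other point of $\Pi_T$ within $M$ in both coordinates.

The event $\mathcal G\cap\{\Gamma\ge2\}$ depends only on the first $T-1$ layers. On it, (13) holds throughout a unit square with $F_T^+-3/2\le x\le F_T^+-1/2$. By (1), $\Pr(\mathcal E_0)\ge c_M/\sigma$.

We check that $\mathcal E_0$ implies $\mathcal B$. Tracing back the maximizers of $h^+$ gives points $(x_t,z_t)\in\Pi_t$, starting from $(x_0,z_0)=(0,0)$, with

$$
x_t\le x_{t-1}-\bar\psi(z_t-z_{t-1}).
$$

Since $x_T>-3T$, the truncation at $4T$ is never active. The bounds (3) follow, so the path does not wrap around $\mathbb T$. It is a path of the actual graph from $o$ to $q=[T;x,z]$.

Conversely, any path with $T$ edges from $o$ to $q$ satisfies (3), so its $t$-th vertex belongs to $\Pi_t$. Suppose its first step has $x_1\le-k^2/2$. For $|z|\ge k$, convexity gives $\psi(z)\ge k^2/2+\psi(|z|-k)$. Together with $x_1\le-\psi(z_1)$, this shows $x_1\le h_1^-(z_1)$. By induction, $x_t\le h_t^-(z_t)$ for all $t$, which contradicts (13). Thus every first step lies in the cap.

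**Locality.** Define $\mathcal E$ in the same way as $\mathcal E_0$, after deleting all points outside $\Sigma$. Declare it false if some maximum is taken over an empty set. This event is determined by $\Pi\cap\Sigma$.

On $\mathcal G$, a point $(x,y)$ that attains $h_{t+1}^\pm(z)$ satisfies $h_t^\pm(y)-D_t\le x\le h_t^\pm(y)$. By (11), it is within $3\sigma$ of $m_t(y)$. By induction, the deletion leaves both fronts unchanged.

Moreover, a point satisfying (13) is within $2$ of $h_T^+(z)$. Since $M\sqrt T=o(\sigma)$, that point and its $M$-neighborhood lie in $\Sigma$. Hence $\mathcal E$ and $\mathcal E_0$ coincide on $\mathcal G$, which proves both claims. ∎

### A.2 Proof of Lemma 8

Let $A$ be an integer constant greater than $8\sqrt{2K}+2$. We consider only the multiples $s$ of $A$ in $[J,2J]$, and use coordinates relative to $u$.

A point of $\mathrm{Box}(u,e_s,\eta)$ satisfies $|z|\le1$ and $|x+sz|\le2\eta$. If $u$ is clear, then by (7) every other vertex in such a box has $|x|>1$. A point with $|x|>1$ that lies in one of the boxes has $|z|\ge1/(3J)$. It therefore lies in at most

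$$
1+4\eta/|z|\le\beta:=13\eta J
$$

of the boxes.

Let $X$ count the incidences between the boxes and the points of $\Pi$ with $|x|>1$. Each box has area $16\eta^{3/2}$, so $\mathbb EX\le16\eta^{3/2}J\le\beta$. The Laplace functional of the Poisson process, together with $\exp(y)-1\le2y$ on $[0,1]$, gives $\mathbb E\exp(X/\beta)\le\exp(2)$. Hence

$$
\Pr\big(X\ge J/(3A)\big)\le\exp\big(2-1/(39A\eta)\big),
$$

which is negligible. Outside this event, a clear $u$ has at least $J/(2A)$ empty boxes.

Now condition on the layer of $u$. By (1) and (7), for each $s$ the probability that both caps contain exactly one vertex, and that both of these vertices are clear, is at least $c\eta^3$. By (7) and (8), this event depends only on points of layers $t\pm1$ with $|z\mp s|\le4\sqrt{2K}+1$. These regions are disjoint for different $s$, so the events are independent.

Chernoff's bound now gives at least $c\eta^3T$ open values of $s$, except with the negligible probability $\exp(-c\eta^3T)$. ∎
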